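# How Many Peering Types Does an Access Provider Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Wang, Xu and Ma, an Internet access provider (IAP) offers content providers (CPs) paid peering, settlement-free peering, or both. We determine how much profit is forgone by these schemes and by any bounded number of peering types. We assume that user and CP values have continuous distributions with finite means, and that some CPs value traffic above its cost. We prove three results.

1. As the number of types grows, the worst-case ratio of unrestricted to restricted profit, over all congestion technologies, converges to an explicit index $\Lambda\in[1,\infty]$ of the two value tails. The original schemes guarantee a positive share of the optimum exactly when $\Lambda<\infty$.
2. Lognormal CP values give $\Lambda=1$. With power laws on both sides, $\Lambda=1$ if the user tail is strictly heavier, and $\Lambda=\infty$ otherwise.
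3. When congestion equals load over capacity, one type earns at least half of the optimum for text traffic (concave gain). For video traffic (convex gain) of congestion sensitivity at most $\sigma$, power-law CP values of exponent $a>1$ and a user tail that is no heavier, the worst-case share of the original schemes is $\Theta((\ln\sigma)^{-1/a})$. In that setting $\Theta(\ln\sigma)$ types are necessary and sufficient to guarantee any fixed share in $(0,1)$.

## I. Introduction

An Internet access provider (IAP) sells the same capacity to two groups. End-users pay to receive data, and content providers (CPs) may pay for less congested delivery. Wang, Xu and Ma [1] model this market with one paid and one settlement-free peering type. They show that a profit-maximizing IAP always offers the paid type, and they relate the use of the free type to whether traffic is text or video.

Their model allows capacity to be partitioned without loss, so the IAP could equally well sell many grades of peering. Earlier work suggests that this would add little. In regular nonlinear pricing problems, a menu of $n$ items loses only $O(1/n^2)$ [2–4]. Those bounds concern a fixed cost function, however, and network traffic and equipment keep changing. This leaves three questions.

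- How far can the best scheme of [1] be from the best menu of peering types?
- In which markets does a fixed number of types remain nearly optimal under every technology?
- When no fixed number suffices, how quickly must the number grow?

Two features make these questions difficult. First, a very small group of high-value CPs can generate most of the profit once it receives a much better service, so the tail of the value distribution cannot be discarded. Second, the IAP can compensate for a short menu by changing its user-side price. A lower bound must defeat this response too, and the answer therefore depends on both sides of the market.

We keep the model of [1] and remove its limit on the number of types. Under Assumptions 1 and 2 below, we obtain the following results.

- We find the exact limit $\Lambda$ of the worst-case profit ratio as the number of types grows (Theorem 1). The schemes of [1] have a technology-independent guarantee if and only if $\Lambda<\infty$ (Corollary 1). No monotone hazard rate or convexity of cost is assumed.
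- For light-tailed users, we reduce $\Lambda$ to an integral test on CP values (Corollary 2). Every value in $[1,\infty]$ occurs. With power laws on both sides, $\Lambda$ jumps from $1$ to $\infty$ when the exponents meet (Corollary 3).
- When congestion equals load over capacity, we show that logarithmically many types in the congestion sensitivity suffice in every market (Theorem 2). For power-law CP values and a user tail that is no heavier, we prove a matching lower bound and find the exact order of the worst-case loss of the schemes of [1] (Theorem 3).

All proofs are in the Appendix.

## II. Network Model

We first describe the market and the peering types, and then express the IAP's problem in terms of step functions.

### A. Users, Content Providers and Congestion

Users and CPs have values per unit of data with distributions $F_u$ and $F_v$. Write $M=1-F_u$ and $S=1-F_v$. At a user-side price $p$, the active population is $M(p)$. Each unit of traffic costs the IAP $k>0$. We call $(F_u,F_v,k)$ the *market*. Data demand is independent of CP value, as in [1], and we normalize its mean to one.

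**Assumption 1.** $F_u$ and $F_v$ are continuous, vanish at $0$ and have finite means, and $S(k)>0$.

At congestion level $\phi$, usage is multiplied by a gain $G(\phi)$, and each unit of load needs capacity $H(\phi)$. The total capacity is $c>0$. We call $(G,H,c)$ the *technology*.

**Assumption 2.** $G:[0,1]\to[0,1]$ and $H:(0,1]\to[0,\infty)$ are continuously differentiable and strictly decreasing. Moreover $G(0)=1$, $G(1)=0$, and $H(\phi)\to\infty$ as $\phi\to0$.

The standard choice $H(\phi)=1/\phi$ makes congestion equal to load over capacity. Following [1], we associate concave $G$ with *text* and convex $G$ with *video*. We use only this curvature distinction. (In [1], video gains are also described as having decreasing elasticity. That cannot hold on the whole interval under Assumption 2, because the elasticity vanishes at $\phi=0$.)

### B. Peering Types and Congestion Equilibrium

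A strategy with $n$ types consists of a user-side price $p\ge0$, peering prices $q_i\ge0$, and capacity shares $r_i>0$ that sum to one. A CP of value $v$ selects a type maximizing $(v-q_i)G(\phi_i)$, and leaves if all these quantities are negative. If a mass $x_i$ selects type $i$, its load is $d_i=M(p)x_iG(\phi_i)$. In an *equilibrium*, $d_iH(\phi_i)=r_ic$ for every $i$. The profit is $\sum_i(p+q_i-k)d_i$.

Let $U_n$ be the supremum of equilibrium profit with at most $n$ types, and let $U_\infty=\sup_nU_n$. Let $U_{\rm PF}$ be the supremum over the pure paid, pure free and hybrid schemes of [1]. Then $U_1\le U_{\rm PF}\le U_2$.

### C. Gain Schedules

For $\gamma\in[0,1)$, put $h(\gamma)=H(G^{-1}(\gamma))$ and $K(\gamma)=\gamma h(\gamma)$. Both functions are increasing and tend to infinity as $\gamma\to1$. Also $K(t\gamma)\le tK(\gamma)$ for $t\in[0,1]$.

A *schedule* is a nondecreasing right-continuous step function $g:[0,\infty)\to[0,1)$, with $g(0^-)=0$, that assigns a gain to each CP value. Its jumps lie at $v_1<\dots<v_n$, where $S(v_n)>0$. Write $g_i=g(v_i)$, $g_0=0$ and $\Delta_i=g_i-g_{i-1}$. At price $p$, a jump at $v$ has *margin* $v+p-k$ and *yield* $y(v)=(v+p-k)S(v)$.

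**Lemma 1.** *A strategy has at most one vector of equilibrium congestion levels and loads. Moreover, $U_n$ is the supremum of*
$$U(p,g)=M(p)\sum_i y(v_i)\Delta_i \tag{1}$$
*over all $p\ge0$ and all schedules with at most $n$ jumps that are feasible, meaning $M(p)\int K(g)\,dF_v\le c$.*

Deleting a jump or moving it to the right preserves feasibility. In particular each jump is feasible on its own, so $U_n\le nU_1$. Assumption 1 gives $0<U_1\le U_\infty<\infty$. Requiring $p>0$, as [1] does, changes none of these suprema, since raising $p$ preserves feasibility and (1) is continuous in $p$.

**Lemma 2.** *Let $g$ be feasible at price $p$, with positive margins. Suppose there are $L$ intervals of the form $[x,(1+\varepsilon)x]$ such that every jump has its margin or its yield in one of them. Then $U(p,g)\le(1+\varepsilon)U_{4L}$.*

We study profit because additional types cannot raise user welfare in the absence of a profit constraint. At fixed $p$, the user welfare of [1] is proportional to total load. Apply the standard linear programming step in the proof of Lemma 2 to all CPs at once. It preserves the load while using at most two gain values, one of which may be zero. After scaling up to full capacity, this is one of the three schemes of [1].

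## III. Profit under a Bounded Number of Peering Types

In this section the market is fixed and the technology varies. We define an index of the market, show that it is the exact limiting loss, and evaluate it.

### A. The Tail Index

Define
$$R(t)=\max_{q\ge t}\,qS(q),\qquad \widehat R(t)=\max_{p,q\ge0,\ p+q\ge t}(p+q)M(p)S(q).$$
These are the best congestion-free revenues at a total price of at least $t$, when the IAP charges only CPs or both sides, respectively. Since
$$\max\{M(s),S(s)\}\le\max_{p+q=s}M(p)S(q)\le\max\{M(s/2),S(s/2)\}, \tag{2}$$
Assumption 1 implies that both functions are continuous, nonincreasing and tend to zero, with $R\le\widehat R$.

**Definition 1.** Suppose CP values are unbounded. For $0<\alpha\le\min\{1,\beta\}$, let
$$\Phi(t)=\max\{R(\alpha t),\widehat R(\beta t)\},\qquad I(\alpha,\beta)=\int_0^\infty\frac{-dR(t)}{\Phi(t)}.$$
The *tail index* of the market is
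$$\Lambda=\sup\left(\{1\}\cup\left\{1+\frac{1-\alpha}{\beta}\ :\ I(\alpha,\beta)=\infty\right\}\right).$$
If CP values are bounded, set $\Lambda=1$.

### B. The Limiting Loss

Let $\Gamma_n$ be the supremum of $U_\infty/U_n$ over all technologies. Let $\Gamma_n^{\rm vid}$ be the same supremum restricted to $H(\phi)=1/\phi$ and convex $G$.

**Theorem 1.** *Under Assumptions 1 and 2,*
$$\Lambda\le\Gamma_n^{\rm vid}\le\Gamma_n\quad\text{for every }n,\qquad\text{and}\qquad\lim_{n\to\infty}\Gamma_n=\Lambda .$$

Thus a fixed number of types can guarantee any share below $1/\Lambda$, and no fixed number guarantees more than $1/\Lambda$. Video traffic on the standard network already forces this limit.

The formula has the following interpretation. Consider a basic service together with a long ladder of premium types that earns $Q$ in total. A short menu can recover about $\alpha Q$ from the ladder while keeping the basic service. Alternatively, it can recover about $\beta Q$ by raising the user-side price so far that the basic service earns almost nothing. In the worst case the basic service earns $(\beta-\alpha)Q$. Both responses then give $\beta Q$, whereas the full menu gives $(1+\beta-\alpha)Q$. Divergence of $I(\alpha,\beta)$ is what allows such a ladder to be built for every $n$.

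**Corollary 1.** *The infimum of $U_{\rm PF}/U_\infty$ over all technologies is positive if and only if $\Lambda<\infty$.*

### C. Evaluating the Index

For unbounded CP values, define
$$J(\lambda)=\int_1^\infty\frac{S(\lambda v)}{S(v)}\frac{dv}{v},\qquad \Lambda_v=\inf\{\lambda>1:J(\lambda)<\infty\},$$
with $\inf\emptyset=\infty$. Call users *light-tailed* if $M(p)=O(S(\nu p))$ for every $\nu>0$. Bounded user values are an example.

**Corollary 2.** *For unbounded CP values, $\Lambda\le\Lambda_v$, with equality if users are light-tailed.*

**Corollary 3.**

1. *Suppose the hazard rate $\tilde F_v=F_v'/S$ satisfies $v\tilde F_v(v)/\ln\ln v\to\xi\in[0,\infty]$ as $v\to\infty$. Then $\Lambda\le e^{1/\xi}$, with equality if users are light-tailed.*
2. *Suppose $S(v)=\Theta(v^{-a})$ and $M(p)=\Theta(p^{-a'})$, where $a,a'>1$. Then $\Lambda=1$ if $a'<a$, and $\Lambda=\infty$ if $a'\ge a$.*

Exponential, Weibull and lognormal CP values have $\xi=\infty$, so $\Lambda=1$ for every user distribution. The hazard rate $\xi\ln\ln(v+e^e)/(v+e^e)$ with bounded users realizes every index in $(1,\infty)$.

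**Summary of Implications.** Whether a short menu is safe under every technology depends on the tails of the value distributions. Lognormal and power-law CP values are hard to distinguish in data, yet they can give opposite answers. Among power laws, a heavier user tail restores the guarantee, because the IAP can then earn the premium from users instead.

## IV. Dependence on Congestion Sensitivity

Theorem 1 allows arbitrarily steep gain functions. We now fix $H(\phi)=1/\phi$ and measure steepness by the *congestion sensitivity*
$$\sigma(G)=\sup_{0<\phi\le1}\frac{1-G(\phi)}{\phi}\in[1,\infty).$$
It equals $1$ for text traffic and $|G'(0)|$ for video traffic.

### A. Guarantees for Every Market

**Theorem 2.** *Let $H(\phi)=1/\phi$ and $\sigma(G)\le\sigma$. Under Assumptions 1 and 2, $U_\infty\le(1+\sigma)U_1$. Moreover, for $0<\varepsilon<1$,*
$$U_\infty\le(1+3\varepsilon)U_n\quad\text{whenever}\quad n\ge8\lceil\log_{1+\varepsilon}(2\sigma/\varepsilon)\rceil .$$

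For text traffic, one type therefore earns at least half of the optimum, even when $\Lambda=\infty$.

### B. Power-Law Markets

Let $\Gamma_n(\sigma)$ be the supremum of $U_\infty/U_n$ over all capacities and all convex $G$ with $\sigma(G)\le\sigma$.

**Theorem 3.** *Let $H(\phi)=1/\phi$. Suppose the market satisfies Assumption 1, with $S(v)=\Theta(v^{-a})$ and $M(p)=O(p^{-a})$ for some $a>1$. There are constants $C_1,C_2>0$, depending only on the market, such that for all $n\ge1$ and $\sigma\ge2$,*
$$C_1\left(\frac{\ln\sigma}{n}\right)^{1/a}\le\Gamma_n(\sigma)\le C_2(\ln\sigma)^{1/a}.$$

Since $U_1\le U_{\rm PF}\le U_2$, the worst-case share of the schemes of [1] is $\Theta((\ln\sigma)^{-1/a})$ in these markets. Guaranteeing a share $f\in(0,1)$ requires at least $(C_1f)^a\ln\sigma$ types. By Theorem 2, $O(\ln\sigma)$ types suffice for fixed $f$.

**Summary of Implications.** On the standard network, the distinction between text and video governs how long the menu must be. Text never requires a growing menu to secure a fixed share. Video can, although the growth is only logarithmic. These lower bounds are worst-case statements, proved with gain functions constructed for the given market.

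## V. Related Work

The closest work is [1], whose model we use. It derives optimality conditions within its three schemes and does not compare them with longer menus. Its peering types are a form of Paris Metro Pricing [5], whose viability is analyzed by Chau, Wang and Chiu [6]. The product form of demand in $\widehat R$ comes from Rochet and Tirole [7]. Zou, Ma, Wang and Xu [8] derive the optimal continuum of classes in a one-sided congested market with bounded, regular values. Shakkottai et al. [9] and Lee et al. [10] study the revenue lost by flat pricing. Deng, Feng and Papadimitriou [11] argue for power-law types on both sides of an access market.

Lemma 1 is the usual screening reduction of Mussa and Rosen [12]. Wilson [2], Wong [3], and Bergemann, Yeh and Zhang [4] prove $O(1/n^2)$ losses for finite menus under regularity conditions.

The closest recent result is by Liu, Ma and Xiao [13], for a different two-sided screening model with bounded types. They show that $m$ qualities retain a tight fraction $m/n$ of the profit of an optimal menu with $n$ qualities. Our elementary bound $U_n\le nU_1$ is the counterpart of their case $m=1$, and our linear programming step is the same kind of convexification that they use. They also give an additive guarantee, and remark that no multiplicative guarantee depending only on $m$ holds over all instances. Theorem 1 determines, for each fixed peering market, whether a multiplicative guarantee exists over all technologies, and gives its exact limiting value.

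The idea of seeking an integral test comes from Lorentz's comparison of Lorentz and Orlicz spaces [14]. Revenue resembles a Lorentz norm of the schedule, and capacity resembles an Orlicz integral. Our proofs use no result from that theory.

## VI. Conclusions

Under Assumptions 1 and 2, the limiting worst-case loss from a bounded number of peering types is exactly the tail index $\Lambda$. Paid peering, settlement-free peering, or both guarantee a positive share of optimal profit precisely when this index is finite. On the standard network, one type is within a factor of two for text, while video in a power-law market can require logarithmically many types. We have not determined the rate at which $\Gamma_n$ approaches $\Lambda$, or whether the dependence on $n$ in the lower bound of Theorem 3 is tight throughout its range.

## Appendix

We use two consequences of the definitions repeatedly. First, $K(g_i)-K(g_{i-1})\ge h(g_i)\Delta_i$, so for every $T\ge0$,
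$$\sum_{v_i\ge T}S(v_i)h(g_i)\Delta_i\le\int_T^\infty K(g)\,dF_v. \tag{3}$$

Second, let $D=M(p)S(v)>0$, $\gamma\in(0,1)$ and $c'>0$. A single jump at $v$ of height $\gamma\min\{1,c'/(DK(\gamma))\}$ uses capacity at most $c'$ and carries load
$$\min\{D\gamma,\ c'/h(\gamma)\}. \tag{4}$$

**Proof of Lemma 1.** In equilibrium, $M(p)x_iK(G(\phi_i))=r_ic$, so every type has positive mass and gain. Suppose a second equilibrium has a higher gain for some type, and consider the set of types whose gains rise by the largest factor. Almost every CP that selected a type in this set still selects one in it. Yet the equilibrium equations force the mass of each such type to fall, a contradiction. By symmetry the gains coincide, and hence so do the loads.

Types with equal gains must have equal prices, and can be merged. Sort the remaining types by gain. CPs then select them along consecutive intervals with left endpoints $v_i$, and indifference at these endpoints gives
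$$q_ig_i=\sum_{j\le i}v_j\Delta_j. \tag{5}$$
Summation by parts gives the profit (1), and the schedule uses capacity exactly $c$.

Conversely, take a feasible schedule with positive profit. If $[v_i,v_{i+1})$ has no mass, move the jump at $v_i$ to $v_{i+1}$. This does not lower (1). Next multiply $g$ by a factor of at least one until it uses capacity exactly $c$. This is possible because $S(v_n)>0$ and $K(\gamma)\to\infty$ as $\gamma\to1$. The prices (5) and the shares $r_i=M(p)x_iK(g_i)/c$ implement the result. ∎

**Proof of Lemma 2.** Shrink the intervals so that they are disjoint and have the same union. First consider the jumps whose margins lie in none of them. Group these by the interval containing their yield, and move each group to its rightmost member. This leaves at most $L$ such jumps and divides their profit by at most $1+\varepsilon$.

Now take the jumps $v_s<\dots<v_t$ whose margins lie in one interval. They are consecutive. If there are more than three, let $x_s,\dots,x_{t-1}$ be the masses of CPs in $[v_s,v_t)$ with gains $g_s,\dots,g_{t-1}$. Minimize $\sum x_i'K(g_i)$ over $x'\ge0$ subject to
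$$\sum x_i'=\sum x_i,\qquad \sum x_i'g_i=\sum x_ig_i.$$
A basic optimal solution has at most two nonzero entries. Assign these gains to $[v_s,v_t)$ in increasing order, using continuity of $F_v$. If the total mass is zero, assign $g_s$ throughout.

The new schedule is feasible and has at most three jumps in $[v_s,v_t]$. All other jumps are unchanged, as is $\sum S(v_i)\Delta_i=\int g\,dF_v$. So the group carries the same load at margins in the same interval, and its profit is divided by at most $1+\varepsilon$. Repeating this for every interval leaves at most $4L$ jumps. ∎

**Proof of Theorem 1.** We need three more lemmas. Fix $v^\circ>k$ with $S(v^\circ)>0$, and put $y^\circ=(v^\circ-k)S(v^\circ)$. Call a schedule *trimmed* if every jump $v$ satisfies $y(v)=\max_{w\ge v}y(w)$.

**Lemma 3.** *Every feasible schedule can be replaced by a feasible trimmed schedule with at least the same profit. All margins of a trimmed schedule are at least $\max\{y^\circ,p-k\}$.*

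*Proof.* Move each jump $v$ to a maximizer of $y$ on $[v,\infty)$. One exists and has positive yield, because $y(\max\{v,v^\circ\})>0$ and $y$ tends to zero. A trimmed jump $v\le v^\circ$ has margin at least $y(v)\ge y^\circ$. A jump $v>v^\circ$ has margin at least $v^\circ-k\ge y^\circ$. The bound $p-k$ is immediate. ∎

**Lemma 4.** *Suppose CP values are unbounded. Let $t_1<t_2<\cdots$ satisfy $\Phi(t_{j+1})=\delta\Phi(t_j)$ for some $\delta\in(0,1)$. Then $I(\alpha,\beta)<\infty$ if and only if $\sum_jR(t_j)/\Phi(t_j)<\infty$.*

*Proof.* Since $\Phi$ is positive, $t_j\to\infty$. The integral converges exactly when $\sum_l(R(t_l)-R(t_{l+1}))/\Phi(t_l)$ does. Also
$$\sum_j\frac{R(t_j)}{\Phi(t_j)}=\sum_l\big(R(t_l)-R(t_{l+1})\big)\sum_{j\le l}\frac1{\Phi(t_j)},$$
and the inner sum lies between $1/\Phi(t_l)$ and $1/((1-\delta)\Phi(t_l))$. ∎

**Lemma 5.** *Suppose CP values are unbounded, and let $0<\varepsilon\le1/4$. There are $\tau\ge1$ and $\zeta,\mu>0$, depending only on $\varepsilon$ and the market, with the following property. Let $0<\alpha\le\min\{1,\beta\}$, and let $\tau/\alpha\le t_1<\dots<t_m$ satisfy $\Phi(t_{j+1})=\varepsilon\Phi(t_j)$. Put $Q=\zeta\sum_{j=1}^mR(t_j)/\Phi(t_j)$. Then there are a number $Z>0$ and a technology with $H(\phi)=1/\phi$, convex $G$ and $\sigma(G)\le2t_m/\mu$, such that for every $n$,*
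$$ZU_\infty\ge(1-\varepsilon)(1+\beta-\alpha)Q,\qquad ZU_n\le\big(1+6\varepsilon(1+\beta)\big)\beta Q+4n .$$

*Proof.* Let $\pi(p)=\sup_v(p+v-k)M(p)S(v)\ge0$. The value $\pi^*=\max_p\pi(p)$ is positive and is attained at some pair $(p_0,v_0)$. Since $\pi(p)\le\widehat R(p)$, there is a $P$ with $\pi(p)\le\varepsilon\pi^*$ for all $p>P$. Set
$$\mu=\varepsilon^2\pi^*,\qquad \kappa=\Big(\frac{\varepsilon}{1+\varepsilon}\Big)^2,\qquad\zeta=\kappa M(p_0).$$
Choose $\tau\ge\max\{v_0+1,\mu/\varepsilon,k/\varepsilon,P/\varepsilon\}$ with $\widehat R(\tau)\le\varepsilon\pi^*$. Since $R\le\Phi$ and $\Phi(t_1)\le\widehat R(\tau)$,
$$\sum_jR(t_j)\le\frac{\varepsilon\pi^*}{1-\varepsilon}. \tag{6}$$

*The gain function.* Put $b=(\beta-\alpha+\varepsilon\beta)Q/\pi^*$, so that $0<b\pi^*\le\frac54\beta Q$. Define
$$E(\phi)=\sum_{j=1}^m\frac{(1-\phi t_j/\mu)_+^2}{\Phi(t_j)},\qquad Z=b+E(0),\qquad G(\phi)=\frac{b(1-\phi)+E(\phi)}{Z}.$$
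As $t_j\ge\mu$, this function is convex, satisfies Assumption 2 and has $|G'(0)|\le2t_m/\mu$. Only terms with $t_j<\mu/\phi$ contribute to $E(\phi)$, and their weights grow geometrically. Hence
$$E(\phi)\,\Phi(\mu/\phi)\le2. \tag{7}$$

*A long menu.* Use the user-side price $p_0$. Place a jump of size $(1-\varepsilon)b/Z$ at $v_0$. For $1\le j\le m$, place a jump of size $\kappa/(Z\Phi(t_j))$ at the smallest $w_j\ge t_j$ with $w_jS(w_j)=R(t_j)$. These locations are nondecreasing, and coinciding jumps are added together.

Let $\gamma_0,\dots,\gamma_m$ be the partial sums of the jump sizes. The definition of $G$ and the bound $\mu/t_j\le\varepsilon$ give
$$\gamma_0\le G(\varepsilon),\qquad \gamma_j\le G\Big(\frac{\mu}{(1+\varepsilon)t_j}\Big)<1\quad(j\ge1).$$
Thus $h(\gamma_0)\le1/\varepsilon$ and $\mu h(\gamma_j)\le(1+\varepsilon)w_j$.

Define $c$ to be the capacity that this schedule uses. It is at most $K(\gamma_0)+M(p_0)\sum_jS(w_j)K(\gamma_j)$. By (6),
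$$
\begin{aligned}
Z\mu c&\le\frac{\mu b}{\varepsilon}+(1+\varepsilon)M(p_0)\sum_jR(t_j)\Big(b+\frac{\kappa}{(1-\varepsilon)\Phi(t_j)}\Big)\\
&\le3\varepsilon b\pi^*+(1+3\varepsilon)Q\ \le\ (1+3\varepsilon+4\varepsilon\beta)Q.
\end{aligned}\tag{8}
$$
The margin at $w_j$ is at least $(1-\varepsilon)w_j$. So (1) gives $ZU_\infty\ge(1-\varepsilon)(b\pi^*+Q)$, which proves the first inequality.

*Short menus.* Take any feasible $(p,g)$ with at most $n$ jumps. Write $g_i=G(\phi_i)$, $e_i=E(\phi_i)$ and $\theta_i=\mu/\phi_i=\mu h(g_i)$, with $\phi_0=1$. Since $Z\Delta_i=b(\phi_{i-1}-\phi_i)+(e_i-e_{i-1})$, with both parts nonnegative,
$$ZU(p,g)\le b\pi(p)+\sum_i(v_i+p)M(p)S(v_i)(e_i-e_{i-1}). \tag{9}$$
Only indices with $\theta_i>t_1$ contribute to this sum. By (3),
$$\sum_i\theta_iM(p)S(v_i)(e_i-e_{i-1})\le Z\mu c.$$

Suppose $p\le P$. Then $p\le\varepsilon\alpha\theta_i$ for all contributing indices. The terms of (9) with $v_i<\alpha\theta_i$ total at most $(1+\varepsilon)\alpha Z\mu c$. Each other term is at most $(1+\varepsilon)R(\alpha\theta_i)e_i\le4$, by (7). Therefore
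$$ZU(p,g)\le b\pi^*+(1+\varepsilon)\alpha Z\mu c+4n.$$

Suppose $p>P$. The terms with $v_i+p<\beta\theta_i$ total at most $\beta Z\mu c$. Each other term is at most $\widehat R(\beta\theta_i)e_i\le2$. Therefore
$$ZU(p,g)\le\varepsilon b\pi^*+\beta Z\mu c+2n.$$
In both cases, (8) and $\alpha\le\beta$ give the second inequality. ∎

*Lower bound in Theorem 1.* The bound $\Gamma_n^{\rm vid}\ge1$ is trivial. Suppose $I(\alpha,\beta)=\infty$. Apply Lemma 5 to the first $m$ terms of a fixed infinite sequence $(t_j)$. Lemma 4 gives $Q\to\infty$ as $m\to\infty$, so
$$\Gamma_n^{\rm vid}\ge\frac{(1-\varepsilon)(1+\beta-\alpha)}{(1+6\varepsilon(1+\beta))\beta}.$$
Let $\varepsilon\to0$ and take the supremum over such pairs.

*Upper bound in Theorem 1.* Suppose first that CP values are bounded by $\bar v$. The margins of a trimmed schedule lie between $\max\{y^\circ,p-k\}$ and $\bar v+p$. The ratio of these numbers is bounded independently of $p$, so Lemma 2 gives $\Gamma_n\to1$.

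Now suppose CP values are unbounded. We may assume $\Lambda<\infty$. Fix $\lambda>\Lambda$ and $\varepsilon=1/\ell$, where $\ell\ge2$ is an integer. We will find an $n$, independent of the technology, such that
$$U_\infty\le U_n+(\lambda-1)U_1+O(\varepsilon)U_\infty. \tag{10}$$
Throughout this part, the constants in $O(\varepsilon)$ depend only on $\lambda$. Since $U_1\le U_n$ and $\Gamma_n$ is nonincreasing, (10) implies $\lim_n\Gamma_n\le\lambda$, as required.

*Step 1: a finite grid.* Consider the $\ell$ pairs
$$\alpha\in\Big\{\frac{\varepsilon}{\lambda},\frac{2\varepsilon}{\lambda},\dots,\frac1\lambda\Big\},\qquad\beta=\frac{1-\alpha}{\lambda-1}.$$
Each satisfies $\alpha\le\min\{1,\beta\}$ and $1+(1-\alpha)/\beta=\lambda>\Lambda$. Hence $I(\alpha,\beta)<\infty$. For each pair, take a sequence with $t_1=0$ and $\Phi(t_{j+1})=\Phi(t_j)/2$. By Lemma 4 there is a $T_0\ge k/\varepsilon$ such that all the pairs satisfy
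$$\sum_{j:\,t_{j+1}>T_0}\frac{R(t_j)}{\Phi(t_j)}\le\varepsilon. \tag{11}$$

*Step 2: splitting a schedule.* Fix a technology and a feasible trimmed schedule $g$ at a price $p$ with $M:=M(p)>0$. Let $T_1=\max\{T_0,p/\varepsilon\}$. For $i=1,\dots,\ell$, choose $T_i'$ with $R(T_i')=\varepsilon R(T_i)$, and put $T_{i+1}=\lambda T_i'/\varepsilon$.

At any $v\ge T_1$ the margin lies in $[(1-\varepsilon)v,(1+\varepsilon)v]$. A trimmed jump there consequently has yield in $[(1-\varepsilon)R(v),(1+\varepsilon)R(v)]$. It follows that:

- jumps below $T_1$ have margins within a factor independent of $p$, by Lemma 3;
- jumps in $[T_i,T_i')$ have yields within a factor $3/\varepsilon$;
- jumps in $[T_i',T_{i+1})$ have margins within a factor $3\lambda/\varepsilon$.

So the jumps below $T_{\ell+1}$ are covered, in the sense of Lemma 2, by $L$ intervals, where $L$ depends only on the market, $\lambda$ and $\varepsilon$. Set $n=4(L+1)$.

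One of the $\ell$ ranges $[T_i,T_{i+1})$ contributes at most $\varepsilon U_\infty$ to (1). For this $i$, write $T,T',T''$ for $T_i,T_i',T_{i+1}$, and define
$$A=M\sum_{v_j<T}y(v_j)\Delta_j,\qquad B=M\sum_{v_j\ge T''}v_jS(v_j)\Delta_j,\qquad c'=M\int_{T''}^\infty K(g)\,dF_v.$$
Then $B\le2U_\infty$ and
$$U(p,g)\le A+B+O(\varepsilon)U_\infty. \tag{12}$$

Let $u$ be the supremum of $MwS(w)\gamma$ over $w\ge T'$ and $\gamma\in[0,1)$ with $MS(w)K(\gamma)\le c'$. Put $\bar U=U_1/(1-\varepsilon)$. Then $u\le\bar U$.

*Step 3: adding one jump to the lower part.* We claim that
$$A+u\le U_n+O(\varepsilon)U_\infty. \tag{13}$$
Let $\bar g=g(T^-)$, and choose $z\ge T$ with $zS(z)=R(T)$. Then $z<T'$, and
$$S(T'')\le R(T')/T'\le\varepsilon S(z).$$
The schedule $\bar g\mathbf 1_{[z,\infty)}$ lies below $g$ and is therefore feasible. Hence
$$MS(T'')K(\bar g)\le\varepsilon c,\qquad(1-\varepsilon)M\bar gR(T')\le\varepsilon U_1.$$

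Take $(w,\gamma)$ as in the definition of $u$, and set
$$g'=\max\{\min\{g,\bar g\},\ \gamma\mathbf 1_{[w,\infty)}\}.$$
The schedule $\min\{g,\bar g\}$ uses capacity at most $c-c'$ below $T''$ and at most $\varepsilon c$ above it. So $g'$ uses at most $(1+\varepsilon)c$. Its jumps are those of $g$ below $T$, together with a jump of size $(\gamma-\bar g)_+$ at $w$. Thus
$$U(p,g')\ge A+(1-\varepsilon)MwS(w)\gamma-\varepsilon U_1.$$
The schedule $g'/(1+\varepsilon)$ is feasible and is covered by $L+1$ intervals. Lemma 2 gives $U(p,g')\le(1+\varepsilon)^2U_n$. Taking the supremum over $(w,\gamma)$ proves (13).

*Step 4: bounding the upper part.* We claim that every pair of the grid satisfies
$$B\le\max\{u/\alpha,\ \bar U/\beta\}+2\varepsilon\bar U. \tag{14}$$
Take a jump $v\ge T''$, and write $\gamma=g(v)$. Note that $\beta v\ge\alpha v\ge T'\ge k/\varepsilon$. Apply (4) with capacity $c'$ twice: at price $p$ and a threshold attaining $R(\alpha v)$, and at a pair of prices attaining $\widehat R(\beta v)$. This gives
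$$u\ge\min\Big\{M\gamma R(\alpha v),\ \frac{\alpha vc'}{h(\gamma)}\Big\},\qquad\bar U\ge\min\Big\{\gamma\widehat R(\beta v),\ \frac{\beta vc'}{h(\gamma)}\Big\}.$$
Since $u\le\bar U$ and $M\le1$, at least one of the following holds:
$$\text{(a)}\quad v\le\max\{u/\alpha,\bar U/\beta\}\,\frac{h(\gamma)}{c'},\qquad\qquad\text{(b)}\quad M\gamma\,\Phi(v)\le\bar U.$$

By (3), the jumps satisfying (a) contribute at most $\max\{u/\alpha,\bar U/\beta\}$ to $B$. Now consider the jumps in $[t_j,t_{j+1})$ that satisfy (b). Their total size is at most the gain at the last of them, which is at most $2\bar U/(M\Phi(t_j))$. They therefore contribute at most $2\bar UR(t_j)/\Phi(t_j)$. Summing and using (11) proves (14).

*Step 5: choosing the pair.* Put $B'=B-2\varepsilon\bar U$. If $B'\le\lambda u$, then $B'-u\le(\lambda-1)\bar U$.

Otherwise let $\alpha$ be the smallest grid value exceeding $u/B'$, so that $u\ge(\alpha-\varepsilon)B'$. Since $B'>u/\alpha$, inequality (14) forces $B'\le\bar U/\beta$. Hence
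$$B'-u\le(1-\alpha)B'+\varepsilon B'\le(\lambda-1)\bar U+\varepsilon B'.$$
In both cases $B\le u+(\lambda-1)U_1+O(\varepsilon)U_\infty$. Combine this with (12) and (13), and take the supremum over trimmed schedules and prices. This proves (10) and the theorem. ∎

**Proof of Corollary 1.** If $\Lambda<\infty$, then some $\Gamma_n$ is finite, and $U_\infty\le n\Gamma_nU_1\le n\Gamma_nU_{\rm PF}$. If $\Lambda=\infty$, then $\Gamma_2=\infty$, while $U_{\rm PF}\le U_2$. ∎

**Proof of Corollary 2.** Put $I_0(\alpha)=\int_0^\infty-dR(t)/R(\alpha t)$, so that $I(\alpha,\beta)\le I_0(\alpha)$.

Suppose $J(\lambda)<\infty$ and $\alpha<1/\lambda$. Write $1/\alpha=\rho^2\lambda$ with $\rho>1$. By monotonicity,
$$\omega(t):=\frac{S(t)}{S(t/(\rho\lambda))}\le\frac1{\ln\rho}\int_{t/(\rho\lambda)}^{t/\lambda}\frac{S(\lambda x)}{S(x)}\frac{dx}{x}.$$
Thus $\omega(t)\to0$ and $\sum_{j\ge0}\omega(\rho^j)<\infty$. For large $t$, multiplying $t$ by $\rho\lambda$ therefore decreases $tS(t)$, and so $R(t)\le\rho\lambda\,tS(t)$. For large $j$, the range $[\rho^j,\rho^{j+1}]$ contributes to $I_0(\alpha)$ at most
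$$\frac{R(\rho^j)}{R(\rho^j/(\rho\lambda))}\le(\rho\lambda)^2\omega(\rho^j).$$
Hence $I_0(\alpha)<\infty$. Every pair with $I(\alpha,\beta)=\infty$ thus has $1+(1-\alpha)/\beta\le1/\alpha\le\lambda$. This proves $\Lambda\le\Lambda_v$.

Conversely, suppose $I_0(1/\lambda)<\infty$ for some $\lambda>1$. The ratio $R(\lambda t)/R(t)$ is at most the part of this integral beyond $\lambda t$, so it tends to zero. For large $t$ we then have $R(\lambda t)\le R(t)/2$, and hence $R(t)\le\lambda tS(t)$. Consequently
$$\frac{S(\lambda t)}{S(t)}\le\frac{R(\lambda t)}{R(t)}\le2\,\frac{R(\lambda t)-R(\lambda^2t)}{R(t)}\le2\int_{\lambda t}^{\lambda^2t}\frac{-dR(s)}{R(s/\lambda)}.$$
Integrating against $dt/t$ and exchanging the integrals gives $J(\lambda)<\infty$.

Finally, let users be light-tailed and let $1<\lambda<\Lambda_v$. Put $\alpha=1/\lambda$, so that $I_0(\alpha)=\infty$, and take any $\beta>\alpha$. Consider prices with $s=p+q\ge\beta t$.

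- If $q\ge\alpha s/\beta$, then $sM(p)S(q)\le(\beta/\alpha)R(\alpha t)$.
- Otherwise $p\ge(1-\alpha/\beta)s$, and $sM(p)=O(sS(s))=O(R(\alpha t))$.

So $\Phi(t)=O(R(\alpha t))$ and $I(\alpha,\beta)=\infty$. Letting $\beta\downarrow\alpha$ gives $\Lambda\ge\lambda$. ∎

**Proof of Corollary 3.** For part 1,
$$\frac{\ln S(v)-\ln S(\lambda v)}{\ln\ln v}=\frac1{\ln\ln v}\int_v^{\lambda v}\tilde F_v(x)\,dx\ \longrightarrow\ \xi\ln\lambda.$$
So $J(\lambda)$ converges if $\xi\ln\lambda>1$ and diverges if $\xi\ln\lambda<1$. Hence $\Lambda_v=e^{1/\xi}$, and Corollary 2 applies.

For part 2, we have $R(t)=\Theta(t^{1-a})$, and (2) gives $\Phi(t)=\Theta(t^{1-\min\{a,a'\}})$ for each pair. If $a'<a$, then $\sum_jR(2^j)/\Phi(2^{j+1})<\infty$, so every $I(\alpha,\beta)$ is finite. If $a'\ge a$, then $R/\Phi$ is bounded away from zero, so every $I(\alpha,\beta)$ is infinite by Lemma 4. Letting $\alpha=\beta\to0$ gives $\Lambda=\infty$. ∎

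**Proof of Theorem 2.** Here $1\le h(\gamma)\le\sigma/(1-\gamma)$. For a feasible schedule, write $D_i=M(p)S(v_i)$ and $s_i=v_i+p-k$. Apply (4) with $c'=c$ and $\gamma=c/(c+\sigma D_i)$. Since $c/h(\gamma)\ge D_i\gamma$, we obtain
$$s_iD_i\le(1+\sigma D_i/c)\,U_1. \tag{15}$$
Multiply by $\Delta_i$ and sum. As $\sum\Delta_i\le1$ and $\sum D_i\Delta_i\le c$, this gives $U_\infty\le(1+\sigma)U_1$.

Inequality (15) also implies
$$s_i>2\sigma U_1/c\quad\Longrightarrow\quad s_iD_i\le2U_1. \tag{16}$$
Delete the jumps with $s_i\le\varepsilon U_1/c$ or $s_iD_i\le\varepsilon U_1$. This loses at most $2\varepsilon U_1$. Every remaining jump has its margin in $[\varepsilon U_1/c,\ 2\sigma U_1/c]$ or its yield in $[\varepsilon U_1/M(p),\ 2U_1/M(p)]$. Lemma 2 with $L=2\lceil\log_{1+\varepsilon}(2\sigma/\varepsilon)\rceil$ completes the proof. ∎

**Proof of Theorem 3.** All implied constants depend only on the market. By (2), both $R(t)$ and $\widehat R(t)$ are $\Theta(t^{1-a})$ for $t\ge1$.

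*Lower bound.* For $m\ge n$, apply Lemma 5 with $\varepsilon=1/4$ and $\alpha=\beta=(n/m)^{1/a}$. Then $\Phi(t)=\widehat R(\alpha t)$. Take $t_j=\tau_j/\alpha$, where $\tau_1=\tau$ and $\widehat R(\tau_{j+1})=\widehat R(\tau_j)/4$.

We have $R(t_j)/\Phi(t_j)=\Theta(\alpha^{a-1})$, so $Q=\Theta(m\alpha^{a-1})=\Theta(n/\alpha)$. Therefore
$$\frac{U_\infty}{U_n}\ge\frac{3Q/4}{4\alpha Q+4n}=\Omega\big((m/n)^{1/a}\big).$$
Also $\ln\tau_m=O(m)$ and $1/\alpha\le m$, so $\ln\sigma(G)\le Cm$ for a constant $C$. Choose $m=\lfloor(\ln\sigma)/C\rfloor$. If this is less than $n$, then $(\ln\sigma)/n<C$, and the bound follows from $\Gamma_n(\sigma)\ge1$.

*Upper bound.* Put $L=\lceil\log_2(2\sigma)\rceil$ and $\alpha=L^{-1/a}$. It suffices to show that every feasible trimmed schedule has profit $O(U_1/\alpha)$. Let $T=\max\{1,2k,p\}$.

The jumps below $T/\alpha$ have margins between $\max\{y^\circ,p-k\}$ and $2T/\alpha$, a ratio of $O(1/\alpha)$. Apply Lemma 2 with $\varepsilon=1$, followed by $U_j\le jU_1$. These jumps contribute $O(1+\ln(1/\alpha))U_1$.

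Every other jump $v$ has margin in $[v/2,2v]$. Those with margin at most $U_1/c$ or above $2\sigma U_1/c$ contribute at most $3U_1$, by (16) and the bound $c$ on total load. For each remaining jump, apply (4) at the threshold $\alpha v\ge T$, whose margin is at least $\alpha v/2$. We obtain
$$v\le\frac{2U_1h(g(v))}{\alpha c}\qquad\text{or}\qquad M(p)\,g(v)\,v^{1-a}=O(\alpha^{a-1}U_1).$$

By (3), jumps of the first kind contribute at most $4U_1/\alpha$. The margins of the second kind lie in $L$ intervals of the form $[x,2x]$. Within one interval, the jump locations differ by a factor of at most $8$, and their total size is at most the gain at the last one. Each interval therefore contributes $O(\alpha^{a-1}U_1)$. The total is $O(L\alpha^{a-1}U_1)=O(U_1/\alpha)$. ∎
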